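\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SI}{\mathbb{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\Dav}{\widetilde{D}}

\title{Exact reach time for a closed string\\ and the sharp error of its asymptotic formula}
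\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the even motions of a closed string of length $2\pi$ driven at one point by a load $|u|\le1$. Lokutsievskiy and Ovseevich found an algebraic approximation $\T$ to the minimal time $T$ needed to reach a large state from rest, with error $O(\sqrt T)$. We prove that $|T-\T|\le2\pi$ for all reachable states and that the constant is sharp on both sides. We also describe the reachable sets exactly, reduce the computation of $T$ to one explicit monotone scalar equation, and give a time-dependent feedback that stops the string in exactly the minimal time. For a vector load in a bounded closed convex set $U$ with $-U\subset\kappa U$, the error is at most $\pi(1+\kappa)$. With the least such $\kappa$, this is sharp for every finite dimensional $U$ containing $0$ in its interior. The same bound holds for second order linear systems with integer frequencies.

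\medskip\noindent
\textsc{Keywords}: minimum time, reachable sets, averaging, string control

\medskip\noindent
\textsc{MSC 2020:} 93B03, 93B52, 93C20, 49N05.
\end{abstract}

\section{Introduction}

The object of this paper is a closed string with a bounded force applied at one point:
\begin{equation}\label{eq:wave}
	h_{tt}-h_{xx}+u(t)\delta(x)=0,\qquad |u|\le1 .
\end{equation}
Here $x$ runs over the circle $\SI=\R/2\pi\Z$, and the displacement $h$ is even in $x$. Following Lokutsievskiy and Ovseevich~\cite{LO}, we encode the state by
\[
	F=h_x-h_t,\qquad f=\langle h\rangle,\qquad\text{where}\quad\langle G\rangle=\frac1{2\pi}\int_0^{2\pi}G(x)\D x .
\]
No information is lost, because $h_x$ and $-h_t$ are the odd and even parts of $F$. The equations of motion become
\begin{equation}\label{eq:system}
	\begin{cases}
		\dot F=-F_x+u\delta,\\
		\dot f=-\langle F\rangle .
	\end{cases}
\end{equation}
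Let $D(T)$ be the set of states reachable from $(0,0)$ in time $T$. The problem is to find the reach time
\begin{equation}\label{eq:T}
	T(F,f)=\inf\{T\ge0:(F,f)\in D(T)\},\qquad (F,f)\in L_\infty(\SI)\times\R,
\end{equation}
together with a control that realizes it.

The best result known to us is \cite[Theorem~2]{LO}. It compares $T(F,f)$ with $\T(F,f)=\max\{T_0,T_1\}$, where $T_0=2\pi\|F\|_{L_\infty}$ and $T_1$ is the nonnegative root of
\begin{equation}\label{eq:T1}
	2\big|2f+T_1\langle F\rangle\big|=\frac{T_1^2}{2\pi}-2\pi\langle F^2\rangle .
\end{equation}
With $R=\|F\|_{L_\infty}+|f|^{1/2}$, that theorem provides a constant $C$ such that
\begin{equation}\label{eq:LO}
	1-CR^{-1/2}\le\frac{T(F,f)}{\T(F,f)}\le1+CR^{-1}\qquad\text{for }R\ge C .
\end{equation}
Both times are of order $R$, so \eqref{eq:LO} allows them to differ by an amount of order $\sqrt R$. We show that they never differ by more than one period of the free string, and we solve problem~\eqref{eq:T} exactly.

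\subsection{General strategy}

The asymptotic approach rests on the fact that the reachable sets of a linear system, after a suitable scaling, converge as $T\to\infty$~\cite{GO}. For the string, Fedorov and Ovseevich~\cite{FO} computed the support function of the limit set $D_\infty$. They also showed that dry friction is asymptotically optimal when the final position is left free. In~\cite{LO} the Minkowski function of $D_\infty$ was found, and this led to~\eqref{eq:LO} and to an asymptotically optimal control for the full problem. The authors of~\cite{LO} consider an explicit determination of $T(F,f)$ unlikely, and they leave open how far the asymptotic method extends.

The proof of~\eqref{eq:LO} places the scaled set $D(T)$ between two dilations $(1\pm O(1/T))D_\infty$ and then converts the dilations into changes of time. The conversion degenerates near the two curves $F\equiv\pm c$, $f=\mp\pi c^2$, $c>0$, and this produces the square root \cite[Remark~3]{LO}. We compare the sets directly by a shift in time. The support function of $D(T)$ is a Riemann sum of a convex function, averaged over the phase $x$ of the grid. The function depends on $x$, but its slope at infinity does not. For this reason the leading errors of the midpoint and trapezoid rules cancel in the average, and what remains is covered by a fixed shift. Controls that depend on the phase as an additional variable are a standard device of averaging theory, see e.g.~\cite{BP}.

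For the exact solution we split the control along characteristics. This is also a classical method; see~\cite{GL} for boundary controls of minimal $L_\infty$-norm. On each characteristic we meet a discrete double integrator, whose reachable polygons and saturated optimal controls are well known (see~\cite{Gao}, which builds on work of J.~Han). The characteristics interact only through the single number $f$, so their contributions can be added. Exact minimal times were known for rest-to-rest translation of a rod by end forces~\cite{BB,SA}, which corresponds to the case $F=0$. Rest-to-rest motion of a body with one flexible mode was solved recently in~\cite{Kep}. Here the state is arbitrary.

\subsection{Outline}

The main result is Theorem~\ref{thm:main}. For system~\eqref{eq:wave} it gives
\begin{equation}\label{eq:2pi}
	\big|T(F,f)-\T(F,f)\big|\le2\pi\qquad\text{for all }(F,f)\in L_\infty(\SI)\times\R .
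\end{equation}
The second result, Theorem~\ref{thm:exact}, is an exact description of $D(T)$ and $T(F,f)$ for this system. The material is arranged as follows.
\begin{enumerate}
	\item In Sections~\ref{sec:first} and~\ref{sec:averaged} we introduce the exact and the averaged reachable sets. The load may range over any bounded closed convex set $U$ in a separable Hilbert space such that $-U\subset\kappa U$ for some $\kappa\ge1$.
	\item Section~\ref{sec:estimates} contains the two inequalities between their support functions.
	\item In Section~\ref{sec:error} we deduce that $|T-\T|\le\pi(1+\kappa)$. If $U$ is a finite dimensional body with $0$ in its interior and $\kappa$ is minimal, we show that the limit values of $T-\T$ at infinity fill the whole interval allowed by this bound.
	\item In Section~\ref{sec:other} the bound is carried over to second order systems with integer frequencies. An example shows that it can fail when nonzero frequencies are in resonance.
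	\item In Section~\ref{sec:exact} we return to a scalar load $|u|\le1$ and find the exact reach time.
	\item In Section~\ref{sec:control}, for the same load, we decide when the optimal control is unique and write a time-optimal damping law. It uses the incoming wave, a clock, and two numbers computed from the initial state.
\end{enumerate}

\section{First properties of the reachable sets}\label{sec:first}

Up to the end of Section~\ref{sec:other}, the quantities $u$, $F(x)$ and $f$ in~\eqref{eq:system} take values in a separable real Hilbert space $E$ with inner product $(\cdot,\cdot)$. The constraint is $u\in U$, where
\begin{equation}\label{eq:U}
	U\subset E\ \text{ is nonempty, bounded, closed and convex},\qquad -U\subset\kappa U,\qquad\kappa\ge1 .
\end{equation}
System~\eqref{eq:wave} corresponds to $E=\R$, $U=[-1,1]$, $\kappa=1$. Condition~\eqref{eq:U} implies $0\in U$, so the support function $H(\xi)=\max_{u\in U}(u,\xi)$ is nonnegative.

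We identify functions on $\SI$ with $2\pi$-periodic functions on $\R$. For $x\in[0,2\pi)$ and $T\ge0$ put
\[
	n_T(x)=\#\{k\in\Z:\ k\ge0,\ x+2\pi k<T\}=\Big\lceil\frac{T-x}{2\pi}\Big\rceil .
\]
Write $v(s)=u(T-s)$. Integration of~\eqref{eq:system} along characteristics, together with the identity $\ddot f=-u/2\pi$, shows that the state reached from zero at time $T$ is
\begin{equation}\label{eq:endpoint}
	F(x)=\sum_{k=0}^{n_T(x)-1}v(x+2\pi k),\qquad f=-\frac1{2\pi}\int_0^Ts\,v(s)\D s .
\end{equation}
Thus $D(T)$ consists of the pairs~\eqref{eq:endpoint} with measurable $v:[0,T]\to U$. We view it as a subset of the Hilbert space $X=L_2(\SI;E)\times E$, in which the inner product of $(F,f)$ and $(\Phi,\phi)$ is $\int_0^{2\pi}(F,\Phi)\D x+2\pi(f,\phi)$. In the scalar case the next formula appears in \cite{FO} and \cite[Proposition~2]{LO}.

\begin{proposition}\label{prop:support}
	The set $D(T)$ is convex and weakly compact in $X$, and its support function is
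	\begin{equation}\label{eq:sD}
		s_{D(T)}(\Phi,\phi)=\int_0^TH\big(\Phi(s)-s\phi\big)\D s .
	\end{equation}
	The sets $D(T)$ increase with $T$, and the infimum in~\eqref{eq:T} is attained whenever it is finite.
\end{proposition}

\begin{proof}
	Admissible controls form a bounded closed convex subset of $L_2(0,T;E)$, and~\eqref{eq:endpoint} is a bounded linear map. This gives convexity and weak compactness.

	The inner product of the state~\eqref{eq:endpoint} with $(\Phi,\phi)$ equals $\int_0^T(v(s),\Phi(s)-s\phi)\D s$, which does not exceed the integral in~\eqref{eq:sD}. For the converse, take a dense sequence in $U$ and let $v(s)$ be the best of its first $N$ terms. Then let $N\to\infty$ and use dominated convergence.

	The integral in~\eqref{eq:sD} is continuous and nondecreasing in $T$. Hence the sets increase and $D(T)=\bigcap_{T'>T}D(T')$.
\end{proof}

\section{Averaged reachable sets and the limit set \texorpdfstring{$D_\infty$}{D-infinity}}\label{sec:averaged}

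Let $\Dav(T)$ be the set of pairs
\begin{equation}\label{eq:averaged}
	F(x)=\frac1{2\pi}\int_0^Tw(x,s)\D s,\qquad f=-\frac1{2\pi}\Big\langle\int_0^Ts\,w(\cdot,s)\D s\Big\rangle
\end{equation}
with measurable $w:\SI\times[0,T]\to U$. The proof of Proposition~\ref{prop:support} applies without change. It shows that these sets are convex, weakly compact and increasing, and that
\begin{equation}\label{eq:sDav}
	s_{\Dav(T)}(\Phi,\phi)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^TH\big(\Phi(x)-s\phi\big)\D s\D x .
\end{equation}
Put $C(T)(F,f)=(F/T,f/T^2)$. Rescaling $s$ in~\eqref{eq:averaged} shows that $C(T)\Dav(T)$ does not depend on $T>0$. We denote this set by $D_\infty$; for $U=[-1,1]$ it has the same support function as the limit set of~\cite{FO,LO}. Define the approximate reach time by
\begin{equation}\label{eq:calT}
	\T(F,f)=\inf\{T\ge0:(F,f)\in\Dav(T)\}=\inf\{T>0:C(T)(F,f)\in D_\infty\}.
\end{equation}

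We check that this agrees with the function $\T$ of the Introduction. For $\kappa=1$ the following statement is a reformulation of \cite[Theorem~1]{LO}. We give a direct proof, since other values of $\kappa$ will be needed.

\begin{proposition}\label{prop:scalar}
	Let $E=\R$ and $U=[-\kappa,1]$. Then $(F,f)\in\Dav(2\pi\theta)$ if and only if $-\kappa\theta\le F\le\theta$ a.e.\ and
	\begin{equation}\label{eq:M}
		\theta\langle F\rangle-M(\theta)\le-\frac f{2\pi}\le M(\theta),\qquad\text{where}\quad M(\theta)=\frac{\theta^2}2-\frac{\langle(\theta-F)^2\rangle}{2(1+\kappa)} .
	\end{equation}
	For $\kappa=1$ the function~\eqref{eq:calT} equals $\max\{T_0,T_1\}$.
\end{proposition}

\begin{proof}
	In the variable $r=s/2\pi$, formulas~\eqref{eq:averaged} read $F=\int_0^\theta w\D r$ and $-f/2\pi=\langle\int_0^\theta rw\D r\rangle$. The first equation is solvable exactly when $-\kappa\theta\le F\le\theta$. Fix $x$ and put $t=(\theta-F(x))/(1+\kappa)$. The function $w^+$ equal to $-\kappa$ for $r<t$ and to $1$ for $r>t$ is a solution. For any other solution $w$,
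	\[
		\int_0^\theta r(w^+-w)\D r=\int_0^\theta(r-t)(w^+-w)\D r\ge0 .
	\]
	So the largest value of $\int_0^\theta rw\D r$ is $\frac12\theta^2-\frac12(1+\kappa)t^2$, whose mean over $x$ is $M(\theta)$. The reflection $r\mapsto\theta-r$ gives the smallest value, and convexity gives all intermediate ones. This proves~\eqref{eq:M}.

	For $\kappa=1$ and $T=2\pi\theta$ the two conditions become $T\ge T_0$ and
	\[
		\frac{T^2}{2\pi}-2\pi\langle F^2\rangle-2\big|2f+T\langle F\rangle\big|\ge0 .
	\]
	The left side is negative for $0\le T<2\pi\langle F^2\rangle^{1/2}$ and nonpositive at $T=2\pi\langle F^2\rangle^{1/2}$. From there on it increases strictly to infinity, because $|\langle F\rangle|\le\langle F^2\rangle^{1/2}$. Hence the inequality means $T\ge T_1$.
\end{proof}

\section{Two estimates of the support function}\label{sec:estimates}

We return to a general set~\eqref{eq:U} and measure time in periods. Put $\gamma=(1+\kappa)/2\ge1$. Fix $(\Phi,\phi)\in X$ and $\tau\ge0$. For $y\in[0,1)$ let
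\[
	G_y(s)=H\big(\Phi(2\pi y)-2\pi s\phi\big),\qquad n=n(y)=\lceil\tau-y\rceil,\qquad S(y)=\sum_{k=0}^{n-1}G_y(y+k).
\]
By~\eqref{eq:sD} and~\eqref{eq:sDav},
\begin{equation}\label{eq:normalized}
	s_{D(2\pi\tau)}(\Phi,\phi)=2\pi\int_0^1S(y)\D y,\qquad
	s_{\Dav(2\pi\theta)}(\Phi,\phi)=2\pi\int_0^1\!\!\int_0^\theta G_y(s)\D s\D y .
\end{equation}
If $\alpha$ denotes the fractional part of $\tau$, then
\begin{equation}\label{eq:n}
	\tau\le y+n<\tau+1,\qquad n-\tau=\mathbf 1_{[0,\alpha)}(y)-\alpha .
\end{equation}

Choose $u_0\in U$ with $(u_0,\phi)=H(\phi)$, and put
\[
	a=2\pi H(\phi)\ge0,\qquad \ell_y(s)=\big(u_0,\Phi(2\pi y)\big)-as .
\]
The slope $a$ does not depend on $y$. Each $G_y$ is convex and nonnegative on $\R$. Moreover,
\begin{equation}\label{eq:G}
	G_y-\ell_y\ \text{ is nondecreasing},\qquad G_y\ge\ell_y,\qquad \kappa G_y\ge-\ell_y .
\end{equation}
Indeed, subadditivity of $H$ gives $G_y(s)\le G_y(s')+a(s'-s)$ for $s\le s'$. The two inequalities hold because $u_0$ and $-u_0/\kappa$ belong to $U$. Below we drop the index $y$ when $y$ is fixed.

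\begin{lemma}\label{lm:upper}
	For every $\tau\ge0$ we have $\displaystyle\int_0^1S(y)\D y\le\int_0^1\!\!\int_0^{\tau+\gamma}G_y(s)\D s\D y$.
\end{lemma}

\begin{proof}
	Put $Q(y)=\int_0^{\tau+\gamma}G\D s-S(y)$ and $\varepsilon=|y-\frac12|$. The midpoint inequality for convex functions gives
	\[
		S(y)\le\int_{y-1/2}^{y-1/2+n}G(s)\D s .
	\]

	Let $y\le\frac12$. The last integral is $\int_0^nG(s-\varepsilon)\D s\le\int_0^nG(s)\D s+an\varepsilon$. Since $n\le\tau+\gamma$ and $G\ge0$, we get $Q(y)\ge-an\varepsilon$. By~\eqref{eq:n},
	\[
		\int_0^{1/2}(n-\tau)\big(\tfrac12-y\big)\D y=
		\begin{cases}
			\frac38\alpha-\frac12\alpha^2,&\alpha\le\frac12,\\[2pt]
			\frac18(1-\alpha),&\alpha\ge\frac12,
		\end{cases}
	\]
	and this never exceeds $9/128$. Therefore
	\begin{equation}\label{eq:left}
		\int_0^{1/2}Q(y)\D y\ge-a\Big(\frac\tau8+\frac9{128}\Big).
	\end{equation}

	Let $y>\frac12$. Now $S(y)\le\int_\varepsilon^{\tau+1/2}G\D s$. Since $\gamma-\kappa\varepsilon\ge\frac12$, the intervals $[0,\varepsilon]$ and $[\tau+\gamma-\kappa\varepsilon,\tau+\gamma]$ are not used in this integral. By~\eqref{eq:G}, $G(s)+\kappa G(s')\ge a(s'-s)$ for all $s$ and $s'$. Hence
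	\[
		Q(y)\ge\int_0^\varepsilon\big[G(s)+\kappa G(\tau+\gamma-\kappa s)\big]\D s
		\ge a\int_0^\varepsilon(\tau+\gamma-2\gamma s)\D s=a\big[(\tau+\gamma)\varepsilon-\gamma\varepsilon^2\big],
	\]
	and so
	\begin{equation}\label{eq:right}
		\int_{1/2}^1Q(y)\D y\ge a\Big(\frac\tau8+\frac\gamma{12}\Big).
	\end{equation}
	The terms containing $\tau$ cancel in the sum of~\eqref{eq:left} and~\eqref{eq:right}. As $\gamma/12\ge1/12>9/128$, we obtain $\int_0^1Q\D y\ge0$.
\end{proof}

\begin{lemma}\label{lm:lower}
	For every $\tau\ge\gamma$ we have $\displaystyle\int_0^1S(y)\D y\ge\int_0^1\!\!\int_0^{\tau-\gamma}G_y(s)\D s\D y$.
\end{lemma}

\begin{proof}
	Put $\theta=\tau-\gamma\ge0$ and fix $y$. Since $\tau\ge1$, we have $n\ge1$. The last node $z=y+n-1$ lies in $[\tau-1,\tau)$, so $z\ge\max\{y,\theta\}$. The trapezoid inequality for convex functions gives $S(y)\ge\int_y^zG\D s+\frac12G(y)+\frac12G(z)$. Consequently
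	\begin{equation}\label{eq:trapezoid}
		S(y)-\int_0^\theta G\D s\ge\int G\D\lambda,\qquad\text{where}\quad
		\lambda=\tfrac12\delta_y-\mathbf 1_{[0,y)}\D s+\nu,\quad
		\nu=\tfrac12\delta_z+\mathbf 1_{[\theta,z]}\D s .
	\end{equation}
	The signed measure $\lambda$ has total mass $m=n-\theta$, and $m\ge\gamma-y>0$ by~\eqref{eq:n}. The positive measure $\nu$ has mass $m-(\frac12-y)$.

	We split $\lambda$ into two parts whose masses are in the ratio $1:\kappa$. Put
	\[
		\mu=\frac{\kappa m}{2\gamma}=m-\frac m{2\gamma}.
	\]
	Since $\frac m{2\gamma}\ge\frac12-\frac y{2\gamma}\ge\frac12-y$, the number $\mu$ does not exceed the mass of $\nu$. Let $\lambda_2$ be the rightmost part of $\nu$ of mass $\mu$, that is,
	\[
		\lambda_2=\min\{\mu,\tfrac12\}\,\delta_z+\mathbf 1_{[z-r,z]}\D s,\qquad r=\max\{\mu-\tfrac12,0\}.
	\]
	Then $0\le\lambda_2\le\nu$. The remainder $\lambda_1=\lambda-\lambda_2$ has mass $\mu/\kappa$ and is nonnegative on $[y,\infty)$. It is nonpositive on $[0,y)$, because $\nu$ is dominated there by Lebesgue measure. As $G-\ell$ is nonnegative and nondecreasing,
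	\[
		\int(G-\ell)\D\lambda_1\ge\big(G(y)-\ell(y)\big)\frac\mu\kappa\ge0 .
	\]
	Together with $G\ge-\ell/\kappa$ this yields
	\[
		\int G\D\lambda\ge\int\ell\D\lambda_1-\frac1\kappa\int\ell\D\lambda_2=\int\ell\D\Big(\lambda-\frac{2\gamma}\kappa\lambda_2\Big).
	\]
	The last measure has total mass zero, so $\ell(s)$ may be replaced by $a(z-s)$. We compute the integral and use $r^2\le(\mu-\frac12)^2$:
	\begin{equation}\label{eq:bracket}
		\int G\D\lambda\ge a\Big[\big(\tfrac12-y\big)(n-1)-\frac{y^2}2+\frac{(z-\theta)^2}2-\frac\gamma\kappa\big(\mu-\tfrac12\big)^2\Big].
	\end{equation}

	It remains to integrate the bracket over $y\in[0,1)$. Put $\beta=\alpha(1-\alpha)$. By~\eqref{eq:n}, the first term contributes $\beta/2$. The variable $z-\theta$ is uniformly distributed on $[\gamma-1,\gamma)$, so the second and third terms together contribute $\gamma(\gamma-1)/2$. Finally,
	\[
		\mu-\frac12=\gamma-1+\frac\kappa{2\gamma}(n-\tau),
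	\]
	where $n-\tau$ has mean $0$ and mean square $\beta$. Since $\kappa=2\gamma-1$, the integral of the bracket is
	\[
		\frac\beta2+\frac{\gamma(\gamma-1)}2-\frac{\gamma(\gamma-1)^2}\kappa-\frac{\kappa\beta}{4\gamma}
		=\frac\beta{4\gamma}+\frac{\gamma(\gamma-1)}{2\kappa}\ge0 .
	\]
	The lemma follows from~\eqref{eq:trapezoid} and~\eqref{eq:bracket}.
\end{proof}

\section{Error of the approximate reach time}\label{sec:error}

\begin{theorem}\label{thm:main}
	Let $U$ satisfy~\eqref{eq:U}. Then for all $T\ge0$
	\begin{equation}\label{eq:inclusions}
		D(T)\subset\Dav\big(T+\pi(1+\kappa)\big),\qquad \Dav(T)\subset D\big(T+\pi(1+\kappa)\big).
	\end{equation}
	Consequently $T(F,f)$ and $\T(F,f)$ are finite for the same states, and for all such states
	\begin{equation}\label{eq:main}
		\big|T(F,f)-\T(F,f)\big|\le\pi(1+\kappa).
	\end{equation}
\end{theorem}

\begin{proof}
	All the sets in~\eqref{eq:inclusions} are closed and convex, so it is enough to compare their support functions. In view of~\eqref{eq:normalized} and the equality $2\pi\gamma=\pi(1+\kappa)$, this is done in Lemmas~\ref{lm:upper} and~\ref{lm:lower}. The statement about the times follows from definitions~\eqref{eq:T} and~\eqref{eq:calT}.
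\end{proof}

\begin{corollary}\label{cor:scalar}
	For system~\eqref{eq:wave}, estimate~\eqref{eq:2pi} holds with $\T=\max\{T_0,T_1\}$. In particular, every nonzero state in $L_\infty(\SI)\times\R$ satisfies
	\[
		\left|\frac{T(F,f)}{\max\{T_0,T_1\}}-1\right|\le\frac{1+\sqrt\pi}{\|F\|_{L_\infty}+|f|^{1/2}} .
	\]
\end{corollary}

\begin{proof}
	Combine Theorem~\ref{thm:main} for $\kappa=1$ with Proposition~\ref{prop:scalar}. By~\eqref{eq:averaged}, $\|F\|_{L_\infty}\le\T/2\pi$ and $|f|\le\T^2/4\pi$. Hence $2\pi/\T\le(1+\sqrt\pi)/(\|F\|_{L_\infty}+|f|^{1/2})$.
\end{proof}

The next theorem shows that~\eqref{eq:main} cannot be improved on either side, even for large states.

\begin{theorem}\label{thm:sharp}
	Let $1\le\dim E<\infty$, let $U$ be a convex compact set with $0\in\operatorname{int}U$, and let $\kappa$ be the least number such that $-U\subset\kappa U$. Then every point of $[-\pi(1+\kappa),\pi(1+\kappa)]$ is the limit of $T-\T$ along a sequence of reachable states whose reach times tend to infinity.
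\end{theorem}

\begin{proof}
	First we reduce the problem to the scalar case. The maximum over $-U$ of the Minkowski function of $U$ equals $\kappa$. So there is $e\in\partial U$ with $-\kappa e\in U$. Choose $\xi\in E$ with $(e,\xi)=H(\xi)=1$. The map $u\mapsto ue$ sends $[-\kappa,1]$ into $U$, and its left inverse $u\mapsto(u,\xi)$ sends $U$ into $[-\kappa,1]$. Both maps commute with~\eqref{eq:endpoint} and~\eqref{eq:averaged}. Hence the exact and approximate reach times of $(Fe,fe)$ are those of the scalar state $(F,f)$ under the constraint $u\in[-\kappa,1]$. From now on $U=[-\kappa,1]$.

	Fix an interval $I\subset[0,1)$ of positive length and an even integer $K\ge2$. Let $p(y)=1/2$ on $I$ and $p(y)=1/K$ on $[0,1)\setminus I$. If $N$ is a multiple of $K$, then $j(y)=N(1-p(y))$ is an integer. Define $v$ on $[0,2\pi N)$ by
	\[
		v\big(2\pi(y+k)\big)=v_k(y)=
		\begin{cases}
			-\kappa,&0\le k<j(y),\\
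			1,&j(y)\le k<N,
		\end{cases}
	\]
	and let $(F,f)$ be the state~\eqref{eq:endpoint} with $T=2\pi N$. Then
	\begin{equation}\label{eq:test}
		\begin{gathered}
			F(2\pi y)=N-(1+\kappa)j(y)=N\big((1+\kappa)p(y)-\kappa\big),\\
			-\frac f{2\pi}=\int_0^1\sum_{k=0}^{N-1}\Big[\big(k+\tfrac12\big)+\big(y-\tfrac12\big)\Big]v_k(y)\D y
			=M(N)+N(1+\kappa)\int_0^1\big(y-\tfrac12\big)p(y)\D y,
		\end{gathered}
	\end{equation}
	where $M$ is the function from~\eqref{eq:M}.

	Take $\phi=-1/2\pi$ and $\Phi(2\pi y)=\frac12-y-j(y)$. At $s=2\pi(y+k)$ we have $\Phi(s)-s\phi=k-j(y)+\frac12$. This number is nonzero and has the sign of $v(s)$. So the inner product of $(F,f)$ and $(\Phi,\phi)$ equals $s_{D(2\pi N)}(\Phi,\phi)$, and the integral~\eqref{eq:sD} increases strictly with $T$. Therefore $T(F,f)=2\pi N$.

	To find $\T(F,f)$, put
	\[
		c_p=(1+\kappa)\,\frac{\int_0^1(y-\frac12)p(y)\D y}{\int_0^1p(y)\D y}.
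	\]
	Fix $c\in\R$, put $\theta=N+c$, and let $N\to\infty$. Since $1/K\le p\le1/2$, the inequalities $-\kappa\theta\le F\le\theta$ hold for large $N$. From~\eqref{eq:M} and~\eqref{eq:test} we get
	\[
		M(\theta)+\frac f{2\pi}=N(c-c_p)\int_0^1p\D y+O(1),\qquad
		M(\theta)-\theta\langle F\rangle-\frac f{2\pi}=(1+\kappa)N^2\int_0^1p(1-p)\D y+O(N).
	\]
	By Proposition~\ref{prop:scalar}, for large $N$ the state belongs to $\Dav(2\pi(N+c))$ if $c>c_p$, and does not belong to it if $c<c_p$. Thus $T(F,f)-\T(F,f)\to-2\pi c_p$.

	As $K\to\infty$, the number $c_p$ tends to $(1+\kappa)(y_I-\frac12)$, where $y_I$ is the midpoint of $I$. Any point of $(0,1)$ can serve as $y_I$. The set of limit values of $T-\T$ is closed, so it contains the whole interval in the statement.
\end{proof}

\section{Other systems with integer frequencies}\label{sec:other}

Let $L$ be a self-adjoint operator in $E$ whose spectrum lies in $\{0,1,4,9,\dots\}$, and let $\Pi$ be the orthogonal projector onto $\ker L$. Consider mild solutions of
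\begin{equation}\label{eq:abstract}
	\ddot q+Lq=u,\qquad u\in U .
\end{equation}
Denote by $D_L(T)\subset E\times E$ the set of states $(q,\dot q)$ reachable from zero in time $T$, and by $T_L$ the reach time. The appropriate scaling is
\[
	C_L(T)(q,\dot q)=\big(T^{-2}\Pi q+T^{-1}(1-\Pi)q,\ T^{-1}\dot q\big).
\]

\begin{corollary}\label{cor:abstract}
	Let $U$ satisfy~\eqref{eq:U}. As $T\to\infty$, the sets $C_L(T)D_L(T)$ converge in the Hausdorff metric to a closed convex set $\Omega$. The function $\T_L(q,\dot q)=\inf\{T>0:C_L(T)(q,\dot q)\in\Omega\}$ is finite exactly at the reachable states, and there $|T_L-\T_L|\le\pi(1+\kappa)$.
\end{corollary}

\begin{proof}
	The operators $\mathcal C(s)=\cos(s\sqrt L)$ and $\mathcal S(s)=L^{-1/2}\sin(s\sqrt L)(1-\Pi)$ are uniformly bounded and $2\pi$-periodic in $s$. By Duhamel's formula, $q(T)=\int_0^T(s\Pi+\mathcal S(s))v(s)\D s$ and $\dot q(T)=\int_0^T\mathcal C(s)v(s)\D s$. Comparison with~\eqref{eq:endpoint} gives $D_L(T)=\Lambda D(T)$, where
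	\[
		\Lambda(F,f)=\Big(-2\pi\Pi f+\int_0^{2\pi}\mathcal S(x)F(x)\D x,\ \int_0^{2\pi}\mathcal C(x)F(x)\D x\Big).
	\]
	This is a bounded linear map, and $C_L(T)\Lambda=\Lambda C(T)$. The set $\Omega=\Lambda D_\infty$ is convex and weakly compact, and $\Lambda\Dav(T)=C_L(T)^{-1}\Omega$. Applying $\Lambda$ to~\eqref{eq:inclusions}, we obtain the statement about the times. We also see that, for large $T$, the set $C_L(T)D_L(T)$ lies between the two sets $C_L(T)C_L(T\mp\pi(1+\kappa))^{-1}\Omega$. These operators tend to the identity in norm, which proves the convergence.
\end{proof}

\begin{remark}
	If $E$ is a Sobolev space of sufficiently negative order, then $U$ may be the set of loads $\sum u_i\delta(x-x_i)$ with $|u_i|\le1$. So the error is at most $2\pi$ for a closed string with finitely many point loads in arbitrary positions, with no evenness assumption. The same is true for a beam or a plate on the torus $\SI^d$, where $L$ is the square of the Laplacian. The choice $E=L_2$ and $U=\{u:|u|\le\mathbf 1_\omega\}$ covers a load distributed over a measurable set $\omega$.
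\end{remark}

In Section~\ref{sec:estimates} it was essential that the slope $a$ is the same for all phases. This reflects the fact that free motions grow only at frequency zero. Without this property an error of order $\sqrt T$ can occur.

\begin{example}
	Consider the cascade $\dot F=-F_x+u\delta$, $\dot g=-g_x+F$, $|u|\le1$, in which $g$ is a function on $\SI$. Here $g(x)=\sum_{k<n_T(x)}(x+2\pi k)v(x+2\pi k)$. The averaged sets consist of the pairs $F=\frac1{2\pi}\int_0^Tw\D s$, $g=\frac1{2\pi}\int_0^Tsw\D s$.

	In time $2\pi N$ the control $u\equiv1$ produces the state $F\equiv N$, $g(x)=\pi N^2+N(x-\pi)$. This state cannot be reached sooner, because $|F|\le n_T$. Suppose that it lies in the averaged set at time $2\pi\theta$. The pointwise argument of Proposition~\ref{prop:scalar} gives $\theta\ge N$ and $g/2\pi\ge\frac12N^2-\frac14(\theta-N)^2$ a.e. Letting $x\to0$, we find $\theta\ge N+\sqrt{2N}$. So for this system $\T-T\ge2\pi\sqrt{2N}$.
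\end{example}

\section{Exact reach time}\label{sec:exact}

In the rest of the paper $E=\R$ and $U=[-1,1]$. Put
\[
	\sat w=\max\{-1,\min\{1,w\}\},\qquad \rho(w)=1-\dist(w,2\Z+1)^2 .
\]
The function $\rho$ is even and $2$-periodic, and $\rho(w)=w(2-w)$ on $[0,2]$. With a state $(F,f)\in L_\infty(\SI)\times\R$ we associate
\begin{equation}\label{eq:AB}
	\begin{gathered}
		T_*(F)=\esssup_{0\le x<2\pi}\Big(x+2\pi\big(\lceil|F(x)|\rceil-1\big)\Big),\qquad
		b_T=\frac\pi2\big(n_T^2-F^2-\rho(n_T+F)\big),\\
		A(T)=f+\big\langle(x+\pi n_T-\pi)F\big\rangle,\qquad B(T)=\langle b_T\rangle .
	\end{gathered}
\end{equation}
The means are taken over $x\in[0,2\pi)$. Note that $T_*(F)\ge0$.

\begin{theorem}\label{thm:exact}
	For system~\eqref{eq:wave}, any $T\ge0$ and any $(F,f)\in L_\infty(\SI)\times\R$,
	\begin{equation}\label{eq:exactD}
		(F,f)\in D(T)\quad\Longleftrightarrow\quad T\ge T_*(F)\ \text{ and }\ |A(T)|\le B(T).
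	\end{equation}
	On $[T_*(F),\infty)$ the function $B-|A|$ is continuous, nondecreasing and unbounded. If it is nonnegative at $T_*(F)$, then $T(F,f)=T_*(F)$. Otherwise $T(F,f)$ is the least root $T>T_*(F)$ of the equation
	\begin{equation}\label{eq:exactT}
		\Big|f+\big\langle(x+\pi n_T-\pi)F\big\rangle\Big|=\frac\pi2\big\langle n_T^2-F^2-\rho(n_T+F)\big\rangle .
	\end{equation}
\end{theorem}

\begin{remark}
	Equation~\eqref{eq:T1} results from~\eqref{eq:exactT} if $x$ and $n_T$ are replaced by their means $\pi$ and $T/2\pi$ and the term $\rho$ is dropped. By Corollary~\ref{cor:scalar}, the required root lies within $2\pi$ of $\T(F,f)$.
\end{remark}

\begin{proof}
	We begin with a single characteristic, that is, with the discrete double integrator.

	\begin{lemma}\label{lm:discrete}
		Let $n\ge0$ be an integer and $|c|\le n$. Consider $J(v)=\sum_{k=0}^{n-1}\big(k-\frac{n-1}2\big)v_k$ on the set of $v\in[-1,1]^n$ with $\sum v_k=c$. For $\sigma=\pm1$ the maximum of $\sigma J$ equals $\frac14\big(n^2-c^2-\rho(n+c)\big)$, and it is attained only at
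		\[
			v_k^\sigma=\sat\big(c+\sigma(2k+1-n)\big).
		\]
	\end{lemma}

	\begin{proof}
		The reflection $k\mapsto n-1-k$ changes the sign of $J$, so we may take $\sigma=1$. Put $p=(n-c)/2\in[0,n]$ and $j=\lfloor p\rfloor$. Then $v_k^+=\int_k^{k+1}\sign(s-p)\D s$. These numbers add up to $n-2p=c$. They equal $-1$ for $k<j$ and $1$ for $k>j$. For any admissible $v$,
		\[
			J(v^+)-J(v)=\sum_k(k-j)(v_k^+-v_k),
		\]
		and all the terms are nonnegative. If the sum vanishes, then $v_k=v_k^+$ for $k\ne j$, and hence for all $k$. Finally,
		\[
			J(v^+)=\int_0^n\Big(s-\frac n2\Big)\sign(s-p)\D s-\sum_{k=0}^{n-1}\int_k^{k+1}\Big(s-k-\frac12\Big)\sign(s-p)\D s
			=p(n-p)-(p-j)(1-p+j).
		\]
		This equals $\frac14(n^2-c^2)-\frac14\rho(n-c)$, and $\rho(n-c)=\rho(n+c)$.
	\end{proof}

	The first equation in~\eqref{eq:endpoint} requires $|F|\le n_T$ a.e. At a given $x$ this inequality is equivalent to $x+2\pi(\lceil|F(x)|\rceil-1)<T$. The two sides of the latter can be equal for at most one $x\in[0,2\pi)$. So $|F|\le n_T$ a.e.\ if and only if $T\ge T_*(F)$.

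	Suppose that the first equation in~\eqref{eq:endpoint} holds. Let $J_x$ be the value of $J$ on the sequence $v_k=v(x+2\pi k)$, $0\le k<n_T(x)$. Then $\sum_k(x+2\pi k)v_k=(x+\pi n_T-\pi)F+2\pi J_x$, and the second equation in~\eqref{eq:endpoint} becomes
	\begin{equation}\label{eq:AJ}
		A(T)=-2\pi\langle J_x\rangle .
	\end{equation}
	By Lemma~\ref{lm:discrete}, $2\pi|J_x|\le b_T(x)$ a.e. This proves that the conditions in~\eqref{eq:exactD} are necessary.

	Assume now that they hold. Then $b_T\ge0$ a.e.\ by the lemma, and $0\le\pi(B(T)-A(T))\le\int_0^{2\pi}b_T\D x$. Hence there is $x_0\in[0,2\pi]$ such that
	\begin{equation}\label{eq:x0}
		\int_0^{x_0}b_T(x)\D x=\pi\big(B(T)-A(T)\big).
	\end{equation}
	Let $\sigma$ be the $2\pi$-periodic function equal to $1$ on $[0,x_0)$ and to $-1$ on $[x_0,2\pi)$. Put
	\begin{equation}\label{eq:control}
		v(x+2\pi k)=\sat\Big(F(x)+\sigma(x)\big(2k+1-n_T(x)\big)\Big),\qquad 0\le k<n_T(x).
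	\end{equation}
	This control is admissible. By the lemma, it satisfies the first equation in~\eqref{eq:endpoint}, and $2\pi J_x=\sigma(x)b_T(x)$. By~\eqref{eq:x0}, $\langle\sigma b_T\rangle=-A(T)$, so~\eqref{eq:AJ} holds as well. This proves~\eqref{eq:exactD}.

	It remains to study $A$ and $B$. As $T$ grows, the only change in the integrands of~\eqref{eq:AB} is that $n_T$ jumps from $n=\lfloor T/2\pi\rfloor$ to $n+1$ at the point $x=T-2\pi n$. So $A$ and $B$ are locally Lipschitz. Using the identity $\rho(w)-\rho(w+1)=2\dist(w,2\Z)-1$, we find that for a.e.\ $T$
	\begin{equation}\label{eq:derivatives}
		A'(T)=\tfrac12F(T),\qquad B'(T)=\tfrac12\big(n+\dist(n+F(T),2\Z)\big).
	\end{equation}
	For a.e.\ $T>T_*(F)$ the definition of $T_*(F)$ gives $|F(T)|\le n$. Hence both $B+A$ and $B-A$ are nondecreasing on $[T_*(F),\infty)$, and they tend to infinity because $F$ is bounded. The same is true of their minimum $B-|A|$. The description of $T(F,f)$ now follows from~\eqref{eq:exactD}.
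\end{proof}

\begin{example}
	Let $F\equiv c>0$ and $f=-\pi c^2$. These states form one of the two curves near which the proof of~\eqref{eq:LO} loses accuracy. Here $\T=2\pi c$. Put $n=\lceil c\rceil$ and $\eta=n-c$. Then $T_*=2\pi n$, $A(T_*)=\pi\eta c$ and $B(T_*)=\pi\eta(n-1)$. By~\eqref{eq:derivatives},
	\[
		B(T_*+t)-|A(T_*+t)|=\eta\big(t-\pi(1-\eta)\big),\qquad 0\le t\le2\pi .
	\]
	So $T-\T=0$ if $c$ is an integer, and $T-\T=\pi(1+\lceil c\rceil-c)$ otherwise.
\end{example}

\section{Analysis of the optimal control}\label{sec:control}

Let $T=T(F,f)$, and let $v$ be given by~\eqref{eq:x0} and~\eqref{eq:control}. Then $u(t)=v(T-t)$ is an optimal control for problem~\eqref{eq:T}. On each characteristic at most one of its values differs from $\pm1$. So $|u|=1$ outside a set of measure at most $2\pi$, however large the state is.

\begin{proposition}
	For system~\eqref{eq:wave}, the optimal control is unique (up to a null set) if and only if $|A(T)|=B(T)$ at $T=T(F,f)$. In particular, it is unique when $T(F,f)>T_*(F)$.
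\end{proposition}

\begin{proof}
	Let $A(T)=-\sigma B(T)$ with a constant $\sigma=\pm1$. Then~\eqref{eq:AJ} forces $2\pi\sigma J_x=b_T(x)$ a.e., and Lemma~\ref{lm:discrete} determines the control.

	Let $|A(T)|<B(T)$. Choose $x_1$ with $\int_0^{x_1}b_T\D x=\pi(B(T)+A(T))$. Formula~\eqref{eq:control} with $\sigma=-1$ on $[0,x_1)$ and $\sigma=1$ on $[x_1,2\pi)$ gives a second solution of~\eqref{eq:endpoint}. The set of $x<\min\{x_0,x_1\}$ with $b_T(x)>0$ has positive measure, and on this set the two controls have different values of $J_x$.
\end{proof}

Consider now the damping problem: bring a given state $(F_0,f_0)$ to $(0,0)$ in the least time. The wave that arrives at the loaded point at time $t$ is
\begin{equation}\label{eq:incoming}
	F(0-,t)=F_0(-t)+\sum_{k\ge1,\ 2\pi k<t}u(t-2\pi k).
\end{equation}
This formula defines the trace for a.e.\ $t$. It involves only values of the control that are at least one period old. Hence a feedback expressed through $t$ and $F(0-,t)$ determines the motion uniquely, period by period.

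\begin{theorem}\label{thm:feedback}
	Let $(F_0,f_0)\in L_\infty(\SI)\times\R$, and put $\check F(x)=-F_0(-x)$. The minimal damping time for system~\eqref{eq:wave} is $T=T(\check F,f_0)$. Let $\sigma$ be the periodic sign determined by~\eqref{eq:x0} for this $T$ and the state $(\check F,f_0)$. Then the feedback
	\begin{equation}\label{eq:feedback}
		u(t)=-\sat\left(F(0-,t)+\sigma(t)\Big\lfloor\frac{T-t}{2\pi}\Big\rfloor\right),\qquad 0<t<T,
	\end{equation}
	brings the string to $(0,0)$ at time $T$.
\end{theorem}

\begin{proof}
	Let $u$ be an admissible control on some interval $[0,T]$. Integration along characteristics shows that $F|_{t=T}=0$ if and only if $\sum_{k<n_T(x)}u(x+2\pi k)=\check F(x)$ a.e. In that case $\langle F\rangle=-\frac1{2\pi}\int_t^Tu\D s$ at time $t$, and therefore $f|_{t=T}=f_0+\frac1{2\pi}\int_0^Ttu(t)\D t$. So $u$ stops the string at time $T$ exactly when $v=u$ solves~\eqref{eq:endpoint} for the state $(\check F,f_0)$. This gives the minimal time and shows that $u=v$ is optimal, where $v$ is the function~\eqref{eq:control} for that state.

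	We check that this control satisfies~\eqref{eq:feedback}. Let $t=x+2\pi k<T$, $n=n_T(x)$, $v_i=v(x+2\pi i)$ and $c_k=v_k+\dots+v_{n-1}$. By~\eqref{eq:incoming}, $F(0-,t)=-\check F(x)+\sum_{i<k}v_i=-c_k$. The sequence $(v_0,\dots,v_{n-1})$ maximizes $\sigma(x)J$ among admissible sequences with the same sum. Hence its tail $(v_k,\dots,v_{n-1})$ solves the problem of Lemma~\ref{lm:discrete} with length $n-k$, sum $c_k$ and the same sign, since a better tail would improve the whole sequence. By the lemma, the first term of the tail is
	\[
		v_k=\sat\big(c_k-\sigma(x)(n-k-1)\big).
	\]
	For a.e.\ $t$ we have $n-k-1=\lfloor(T-t)/2\pi\rfloor$, so this is~\eqref{eq:feedback}. The closed-loop motion is unique, and therefore it is the optimal one.
\end{proof}

The dry friction of~\cite{FO} and the synthesis of \cite[Section~10]{LO} reach a bounded neighborhood of the target in asymptotically minimal time. The law~\eqref{eq:feedback} reaches the target itself in the minimal time. In exchange, it needs the two numbers $T$ and $x_0$, which are computed once from the initial state by Theorem~\ref{thm:exact} and equation~\eqref{eq:x0}.

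\begin{thebibliography}{9}

\bibitem{LO}
L.~V. Lokutsievskiy, A.~I. Ovseevich, \emph{Asymptotic control theory for a closed string. II}, Trudy Mat. Inst. Steklova \textbf{321} (2023), 194--214; arXiv:2202.09087. Statement numbers refer to the arXiv version.

\bibitem{GO}
E.~V. Goncharova, A.~I. Ovseevich, \emph{Comparative analysis of the asymptotic dynamics of reachable sets to linear systems}, J. Comput. Syst. Sci. Int. \textbf{46} (2007), 505--513.

\bibitem{FO}
A.~K. Fedorov, A.~I. Ovseevich, \emph{Asymptotic control theory for a closed string}, Russ. J. Math. Phys. \textbf{25} (2018); arXiv:1704.08623.

\bibitem{BP}
A.~Bombrun, J.-B. Pomet, \emph{The averaged control system of fast oscillating control systems}, SIAM J. Control Optim. \textbf{51} (2013); arXiv:1112.0983.

\bibitem{GL}
M.~Gugat, G.~Leugering, \emph{$L^\infty$-norm minimal control of the wave equation: on the weakness of the bang-bang principle}, ESAIM Control Optim. Calc. Var. \textbf{14} (2008), 254--283.

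\bibitem{Gao}
Z.~Gao, \emph{On discrete time optimal control: a closed-form solution}, Proceedings of the American Control Conference, 2004.

\bibitem{BB}
J.~K. Bennighof, R.~L. Boucher, \emph{Exact minimum-time control of a distributed system using a traveling wave formulation}, J. Optim. Theory Appl. \textbf{73} (1992).

\bibitem{SA}
T.~Singh, H.~Alli, \emph{Exact time-optimal control of the wave equation}, J. Guid. Control Dyn. \textbf{19} (1996), 130--134.

\bibitem{Kep}
M.~Keppler, \emph{Time-optimal control of one-mode flexible structures: analytical solution and the cost of flexibility}, arXiv:2608.11360 (2026).

\end{thebibliography}

\end{document}
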